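\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp stability of the average value bound for bipartite and standard quadratic assignment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Custi\'c and Punnen proved that at least a fraction $\frac1{mn}$ of the solutions of a \emph{bipartite quadratic assignment problem} are no better than average. The bound is attained when these solutions form a \emph{cell}, the set of all solutions with two prescribed assignments. We determine asymptotically how the bound improves when at least a fraction $\eta$ of every cell is better than average. For $m=n$, it is multiplied by $1+1/\ee$ as soon as $\eta>0$. The factor is $1+\ee^{-\lambda}$ for $\eta=n^{-\lambda n}$ with $0<\lambda\le1$, it is $1+\lceil t\rceil$ for $\eta=t/n$, and it is $n\eta$ for $1/n\ll\eta\ll1$. All these factors are best possible. The result extends to $m=\Theta(n)$. It also holds for the standard \emph{quadratic assignment problem}, with $\frac1{n(n-1)}$ in place of $\frac1{mn}$.\medskip

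\noindent\emph{Keywords:} Quadratic assignment, average value, domination analysis, stability.
\end{abstract}

\section{Introduction}

Given cost arrays $Q,c,d$ of matching sizes, consider the problem
\begin{align*}
\text{Minimize}\quad & f(x,y)=\sum_{i,j,k,\ell}q_{ijk\ell}x_{ij}y_{k\ell}+\sum_{i,j}c_{ij}x_{ij}+\sum_{k,\ell}d_{k\ell}y_{k\ell}\\
\text{subject to}\quad & \sum_jx_{ij}=1\ \text{ for all }i,\qquad \sum_ky_{k\ell}=1\ \text{ for all }\ell,\qquad x_{ij},y_{k\ell}\in\{0,1\}.
\end{align*}
This is the \emph{bipartite quadratic assignment problem}. It is called BQAP1 if $x$ and $y$ are $m\times n$ matrices, and BQAP2 if $x$ is $m\times m$ and $y$ is $n\times n$. The standard \emph{quadratic assignment problem} (QAP) is to minimize $f(\pi)=\sum_{i,k}q_{i\pi(i)k\pi(k)}$ over the permutations $\pi\in S_n$. In each problem, let $\ff$ be the feasible set, $\Aa$ the average of $f$ over $\ff$, and $\Gg$ the set of solutions of value at least $\Aa$.

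A solution of value at most $\Aa$ is no worse than any member of $\Gg$. Lower bounds on $|\Gg|$ are therefore a basic tool of domination analysis~\cite{GP}. \'Custi\'c and Punnen~\cite{CP} proved that $|\Gg|\ge|\ff|/(mn)$ for BQAP1 and BQAP2, gave an instance attaining equality, and listed the corresponding question for QAP as open. Similar bounds hold for bipartite Boolean quadratic programs~\cite{PSK} and for the bilinear assignment problem~\cite{CSPB}. For QAP, Gutin and Yeo~\cite{GY} obtained $|\Gg|\ge(n-2)!$ when $n$ is a prime power, and a theorem of Barvinok and Stephen~\cite[Theorem~5.1]{BS} implies $|\Gg|=\Omega((n-2)!)$ in general.

In this paper we identify the only reason for $\Gg$ to be so small, and we find the sharp bound in terms of the distance from this situation. A \emph{cell} is a set of the form $\{x_{ij}=y_{k\ell}=1\}$ in a bipartite problem, or $\{\pi(i)=j,\ \pi(k)=\ell\}$ with $i\ne k$, $j\ne\ell$ in QAP. The \emph{defect} of an instance is the minimum of $|B\setminus\Gg|/|B|$ over all cells $B$. We use the following parameters, of which $p$ is the fraction of $\ff$ occupied by a cell.
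\begin{center}
\begin{tabular}{lccc}\toprule
 & $p$ & $s$ & $\rho$\\\midrule
BQAP1 & $1/(mn)$ & $\min\{m,n\}$ & $\max\{m/n,n/m\}$\\
BQAP2 & $1/(mn)$ & $\min\{m,n\}$ & $1$\\
QAP & $1/(n(n-1))$ & $n$ & $1$\\\bottomrule
\end{tabular}
\end{center}
Put $\gamma=|\Gg|/(p|\ff|)$, so that the theorem of~\cite{CP} reads $\gamma\ge1$. Our main result, Theorem~\ref{main}, shows that for small $\eta>0$ the least value of $\gamma$ over instances of defect at least $\eta$ is given asymptotically by
\begin{equation}\label{psi}
\Psi(\eta)=1+\lceil s\eta\rceil\,\ee^{-\min\{\lambda,\rho\}},\qquad\text{where }\eta=s^{-\lambda s}.
\end{equation}
At one end of this range there is a gap: either $\Gg$ contains an entire cell, or $\gamma\ge1+\ee^{-\rho}-o(1)$. At the other end, a defect bounded away from zero improves the bound of~\cite{CP} by a factor of order $n$. The gap also yields $|\Gg|\ge(n-2)!$ for QAP for all large $n$. Our results require $n$ to be large and $m/n$ to lie between two fixed positive constants. We do not compute the threshold for $n$.

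Counting solutions above the average is a question of Manickam--Mikl\'os--Singhi type~\cite{MS}. The gap is analogous to the theorems of Hilton and Milner~\cite{HM} and Ellis~\cite{El} on intersecting families. Alon, Gutin and Krivelevich~\cite{AGK} used harmonic analysis to obtain domination bounds, and our analytic tool is an inequality of Filmus, Kindler, Lifshitz and Minzer~\cite{FKLM}. Averaging over conjugacy classes, and weighting them, are ideas from~\cite{BS,EFP}. The common core in the proof of Theorem~\ref{small} is extracted by the spreadness argument used for sunflowers~\cite{ALWZ}.

We regard a solution as an assignment of \emph{labels} to \emph{items}. A bipartite problem has two \emph{sides}, whose items are the rows of $x$ and the columns of $y$. QAP has one side. Thus $\rho$ is the largest ratio of items to labels on a side, and it is attained on a side with $s$ labels. An \emph{arc} consists of an item and a label, and we identify a solution with its set of arcs. A \emph{pattern} $S$ is a subset of a solution, and $[S]$ is the set of solutions containing it. A \emph{pair} is a pattern with two arcs. Every pair defines a cell, except for two arcs on the same side of a bipartite problem. A function is \emph{quadratic} if it is a linear combination of indicators of cells. Objective functions and constants are quadratic.

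We write $\mu$ and $\E$ for uniform measure and expectation on $\ff$. From now on $C$ and $c$ denote positive constants that do not depend on the instance, and $n$ is sufficiently large.

\section{Average values over cells}

The results of this section hold in each of three settings, given by a set $\ff$ and a subset $\dd$.
\begin{itemize}
\item[(B)] $\dd=\ff$ consists of all labelings of two sides, each with $\Theta(n)$ items and $\Theta(n)$ labels.
\item[(P)] $\dd=\ff=S_n$.
\item[(R)] $\ff=S_n$, and $\dd=\dd_k$ consists of the permutations with exactly $k$ fixed points and at most $R$ points on cycles of length $2$, $3$ or $4$. Here $k\in\{0,1\}$, $R\ge4$ is fixed, and constants may depend on $R$.
\end{itemize}
For a quadratic function $g$, define
\[
N_q(g,S)=\E\bigl[\one_\dd|g|^q\bigm|[S]\bigr],\qquad M_q(g)=\max_{|S|=2}N_q(g,S),\qquad \|g\|=N_1(g,\emptyset).
\]
If $[S]$ meets $\dd$, let $\kappa_S$ be the average of $g$ over $\dd\cap[S]$.

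We view a permutation as a directed graph, and call a cycle \emph{short} if its length is at most $4$. In a uniform permutation the numbers $c_1,\dots,c_4$ of short cycles of each length converge to independent Poisson variables with means $1,\frac12,\frac13,\frac14$. For a pattern $S$ of bounded size, deleting its cycles and contracting its paths identifies $[S]$ with $S_{n-|S|}$. Hence $\dd_k$ contains a fraction at least $c$ of $[S]$, provided that $S$ has at most $k$ loops and at most $R$ points on other short cycles. This applies whenever $[S]$ meets $\dd_k$. Also, in all but a fraction $O(1/n)$ of $[S]$, the paths of $S$ avoid short cycles and are at distance more than $7$ from each other.

A function on $S_N$ has \emph{degree at most $D$} if it is a linear combination of the $\one_{[T]}$ with $|T|\le D$. The next statement is the case $q=4$ of \cite[Theorem~1.4]{FKLM}.

\begin{theorem}[\cite{FKLM}]\label{hyper}
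For every $D$ there is $C_D$ such that, for large $N$, every function $F$ of degree at most $D$ on $S_N$ satisfies
$\E F^4\le C_D\,\E F^2\cdot\max_{|T|\le2D}\E[F^2\mid[T]]$.
\end{theorem}

The same inequality holds for independent uniform labels. To see this, give item $i$ the label $\pi(i)$ modulo its number of labels, where $\pi\in S_N$, and let $N\to\infty$.

\subsection{Switchings}

\begin{lemma}\label{switch}
Let $g$ be quadratic.
\begin{itemize}
\item[(a)] If $S$ has bounded size and $q\in\{1,2\}$, then
\[N_q(g,S)\le C\max_{S'\subseteq S,\ |S'|\le2}N_q(g,S')\le CM_q(g).\]
\item[(b)] If $S$ is a pair and $[S]$ meets $\dd$, then $N_1(g-\kappa_S,S)\le Cn\|g\|$. If the pair does not define a cell, then $N_1(g,S)\le Cn\|g\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Select $h\in\{2,3\}$ arcs $(u_r,a_r)$ of $S$, and let $\pi\in\dd\cap[S]$. A tuple $j=(j_1,\dots,j_h)$ defines $h$ \emph{switches} of $\pi$ as follows.
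\begin{itemize}
\item In (B), switch $r$ gives $u_r$ the label $j_r$. All tuples of labels are \emph{admissible}.
\item In (P), switch $r$ exchanges the labels of $u_r$ and $j_r$. A tuple is admissible if it consists of distinct items not used by $S$.
\item In (R), a tuple is admissible if each $j_r$ avoids short cycles and is at distance more than $7$ in $\pi$ from the other entries and from the points of $S$. If $u_r\ne a_r$, the switch is the exchange above. If $u_r=a_r$, it makes $j_r$ a fixed point and puts $u_r$ in the former place of $j_r$.
\end{itemize}
A fraction $1-O(1/n)$ of the tuples is admissible, and the switches of an admissible tuple act on disjoint sets of items. Let $\pi^T$ result from the switches indexed by $T\subseteq\{1,\dots,h\}$, and let $S_T$ be $S$ without the corresponding arcs.

We have $\pi^T\in\dd\cap[S_T]$. Indeed, in (R) a loop switch preserves the cycle type, and an exchange destroys no loop. Each arc created by an exchange lies on a cycle containing five consecutive points of the old cycle of $j_r$, so it creates no short cycle.

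In (P) and (R), $\pi^T$ determines each $j_r$ with $r\in T$, as the preimage of $a_r$ or as the unique fixed point. Hence it determines $\pi$. Since $|[S_T]|\le n^{|T|}|[S]|$, for uniform $\pi\in[S]$ and uniform $j$ we obtain
\begin{equation}\label{count}
\E_{\pi,j}\bigl[\one_{\pi\in\dd,\ j\text{ admissible}}\,|g(\pi^T)|^q\bigr]\le N_q(g,S_T).
\end{equation}
In (B) this holds with equality.

Let $\Delta=\sum_T(-1)^{|T|}g(\pi^T)$. A cell contributes to $\Delta$ only if every switch acts on one of its two items. Thus $\Delta=0$ for $h=3$, and \eqref{count} gives $N_q(g,S)\le C\sum_{T\ne\emptyset}N_q(g,S_T)$. Induction on $|S|$ proves the first inequality in (a). The second follows by averaging.

For (b), take $h=2$. Since $N_1(g,S')\le Cn\|g\|$ for $|S'|\le1$, inequality \eqref{count} gives
\begin{equation}\label{near}
\E_{\pi,j}\bigl[\one_{\pi\in\dd,\ j\text{ admissible}}\,|g(\pi)-\Delta|\bigr]\le Cn\|g\|.
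\end{equation}
In (B), $\Delta$ depends only on $j$, and it vanishes if both arcs are on the same side. This proves (b) in that setting.

In (P) and (R), $\Delta$ depends only on the data $z$ consisting of $j$ and $\nu$ arcs of $\pi$. These are the $\nu=2$ arcs leaving $j_1,j_2$ in (P), and the $\nu=4$ arcs entering or leaving them in (R). Draw $\pi,\pi'$ independently and uniformly from $\dd\cap[S]$. Then draw respective admissible tuples $j,j'$ uniformly, subject to their data $z,z'$ having no point in common. This excludes a fraction $O(1/n)$ of the choices, so each value of $(z,z')$ has probability $O(n^{-4-2\nu})$.

Finally, draw $\pi''$ uniformly from the members of $\dd\cap[S]$ that contain the arcs of $z,z'$ and for which $j,j'$ are admissible. By the remarks on contraction there are at least $c(n-2-2\nu)!$ choices. Each value of $(\pi'',j,j')$ therefore has probability $O(n^{-4}/(n-2)!)$. So each of $(\pi,j)$, $(\pi'',j)$, $(\pi'',j')$, $(\pi',j')$ has bounded density with respect to the distribution in \eqref{near}. The triangle inequality along
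\[g(\pi),\quad\Delta(z),\quad g(\pi''),\quad\Delta(z'),\quad g(\pi')\]
gives $\E|g(\pi)-g(\pi')|\le Cn\|g\|$. Averaging over $\pi'$ proves (b).
\end{proof}

\begin{lemma}\label{moment}
If $g$ is quadratic and $|S|\in\{0,2\}$, then $N_2(g,S)\le C\,N_1(g,S)\,M_1(g)$.
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{four}
N_4(g,S)\le CM_2(g)N_2(g,S).
\end{equation}
Indeed, H\"older's inequality $N_2^3\le N_1^2N_4$ then gives $N_2^2\le CN_1^2M_2$. Maximizing over pairs yields $M_2\le CM_1^2$, and substituting this back proves the lemma.

In (B) and (P), inequality \eqref{four} follows from Theorem~\ref{hyper}, applied on $[S]$, and Lemma~\ref{switch}(a).

In (R), fix $\omega\in\dd\cap[S]$. Consider $F(\tau)=g(\tau\omega\tau^{-1})$ on the symmetric group of all $\tau$ fixing every point of $S$. This function has degree at most $4$. After at most $8$ values of $\tau$ are prescribed, the average of $F^2$ equals $\Phi(\omega')$ for a conjugate $\omega'$ of $\omega$, where
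\[
\Phi(\pi)=\E_\tau\,g(\tau\pi\tau^{-1})^2
\]
and $\tau$ now ranges over the permutations fixing pointwise a set $I$ of at most $12$ points.

We claim that $\Phi(\pi)$ depends only on $c_1(\pi),\dots,c_4(\pi)$ and on the walks $\pi^{-4}(i),\dots,\pi^4(i)$ for $i\in I$. Expanding $g^2$ writes $\Phi$ as a linear combination of numbers of injective homomorphisms into $\pi$, fixing $I$, from digraphs with at most four arcs. By inclusion--exclusion we may drop injectivity, and the numbers then factor over connected components. A component meeting $I$ contributes $0$ or $1$, as determined by the stated walks. Any other component contributes $n$ or the number of fixed points of $\pi^h$ for some $1\le h\le4$. This proves the claim.

Let $S^*$ consist of these walks in $\omega'$ and all short cycles of $\omega'$. It has bounded size. The members of $[S^*]$ with no further short cycle form a fraction at least $c$ of $[S^*]$. They belong to $\dd$, and $\Phi$ equals $\Phi(\omega')$ on all of them. Averaging over them and using Lemma~\ref{switch}(a), we get
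\[
\Phi(\omega')\le C\,\E_\tau N_2(g,\tau S^*\tau^{-1})\le CM_2(g).
\]
Theorem~\ref{hyper} now gives $\E F^4\le CM_2(g)\E F^2$. Averaging over $\omega\in\dd\cap[S]$ proves \eqref{four}.
\end{proof}

\subsection{Heavy cells}

Suppose that $\|g\|=1$, and let $\delta>0$. Call a pair $S$ \emph{heavy} if $[S]$ meets $\dd$ and $|\kappa_S|>\delta n^2$. Define the remainder
\[g'=g-\sum_{S\text{ heavy}}\kappa_S\one_{[S]}.\]

\begin{lemma}\label{heavy}
If $\delta n\to\infty$, then there are $O(1/\delta)$ heavy pairs, and each defines a cell. Moreover, $N_2(g',\emptyset)\le C\delta n^2$, and $N_2(g',S)\le C\delta n^3$ for every heavy $S$.
\end{lemma}

\begin{proof}
Heavy pairs define cells by Lemma~\ref{switch}(b), so $g'$ is quadratic. Distinct pairs satisfy $\mu([T]\mid[S])\le C/n$.

Take any family of at most $c_0n$ heavy pairs, where $c_0$ is a small constant. For each member $S$, at least half of $\dd\cap[S]$ lies in no other cell of the family and has $|g|\ge|\kappa_S|/2$. This follows from the overlap bound, Lemma~\ref{switch}(b) and Markov's inequality. Since $\|g\|=1$, the family satisfies $\sum|\kappa_S|\le Cn^2$, so it has $O(1/\delta)=o(n)$ members. Thus there is no family of size $\lfloor c_0n\rfloor$, and these bounds hold for the set of all heavy pairs.

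It follows that $\|g'\|\le C$. Lemma~\ref{switch}(b) and the overlap bound give $N_1(g',S)\le Cn$ for heavy $S$, and $N_1(g',S)\le\delta n^2+Cn$ for every other pair. Hence $M_1(g')\le C\delta n^2$, and Lemma~\ref{moment} completes the proof.
\end{proof}

\begin{corollary}\label{cell}
Suppose that $A\subseteq\dd$, $\mu(A)\le n^{-3/2}$ and $\E[\one_Ag]\ge c\|g\|>0$. Then there is a cell $[S]$ meeting $\dd$ such that $\kappa_S>0$, and $g>0$ on all but a fraction $O(n^{-1/4})$ of $\dd\cap[S]$.
\end{corollary}

\begin{proof}
Normalize $\|g\|=1$ and take $\delta=n^{-3/4}$. By the Cauchy--Schwarz inequality,
$\E[\one_A|g'|]\le C(n^{-3/2}\delta n^2)^{1/2}=o(1)$.
So some heavy pair has $\kappa_S>0$. Apply Lemma~\ref{switch}(b) and Markov's inequality to it.
\end{proof}

\section{The number of solutions no better than average}

We begin with formulas for $\Aa$ centered at a solution $\sigma$. In a bipartite problem, let $a$ and $b$ be the numbers of labels on the $x$-side and the $y$-side. For $u,v\in\{0,1\}$, let $\alpha_{uv}$ be the average of $f$ over the following solutions: $x$ agrees with $\sigma$ everywhere if $u=0$ and nowhere if $u=1$, and $v$ prescribes $y$ in the same way. In QAP we rename the labels so that $\sigma$ is the identity.

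\begin{lemma}\label{formula}
For BQAP1 and BQAP2,
\begin{equation}\label{fb}
ab\,\Aa=f(\sigma)+(a-1)\alpha_{10}+(b-1)\alpha_{01}+(a-1)(b-1)\alpha_{11}.
\end{equation}
For QAP there are probability measures $\nu_k$ on $\dd_k$, with densities between two positive constants, such that
\begin{equation}\label{fq}
\Aa=pf(\sigma)+\frac1n\,\E_{\nu_0}f+\frac{n-2}{n-1}\,\E_{\nu_1}f.
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{fb} holds because $f$ is affine in each of $x$ and $y$.

To define $\nu_k$, give weight $1/(2R)$ to the uniform measure on $\dd_k$. This contributes at most $1/4$ to the mean of $c_2$. Divide the remaining weight between the uniform measures on $\dd_k\cap\{c_2=0\}$ and $\dd_k\cap\{c_2=1\}$ so that $\E_{\nu_k}c_2=1/(2(1-p))$. Both sets have measure at least $c$, which gives the density bounds.

Neither side of \eqref{fq} changes if $f$ is averaged over conjugation. Counting the copies of each digraph with at most two arcs shows that this average is a linear combination of $1$, $c_1$, $c_1(c_1-1)$ and $c_2$. On these functions both sides equal $1$, $1$, $1$ and $\frac12$, respectively.
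\end{proof}

In the proofs of the lower bounds we subtract a constant from $f$, so that $\Aa=0$.

\subsection{Small defect}

We first show that a single solution missing from a cell forces $\Gg$ to contain a definite part of a second cell. For a cell $[S']$, a side $J$ and $\ell\in\{0,1\}$, let $U(\sigma)$ be the set of $\pi\in[S']$ such that $\pi\setminus S'$ shares exactly $\ell$ arcs with $\sigma$ on the side $J$.

\begin{lemma}\label{second}
Fix $\xi>0$ and suppose that $\gamma\le2$. Let $[S]$ be a cell and $\sigma\in[S]\setminus\Gg$. Then one can choose $S'\ne S$, $J$ and $\ell$ so that $\mu(U(\sigma)\setminus\Gg)\le\xi p$. In the bipartite problems $\ell=0$.
\end{lemma}

\begin{proof}
Consider a bipartite problem. Since $f(\sigma)<0$, formula \eqref{fb} gives
\[
(b-1)\bigl(2\alpha_{01}+(a-1)\alpha_{11}\bigr)+(a-1)\bigl(2\alpha_{10}+(b-1)\alpha_{11}\bigr)>0.
\]
By symmetry, assume that the first term is positive. Form a new space $\ff'$ of type (B). Each $x$-item receives a second copy of its label in $\sigma$, and each $y$-item loses its label in $\sigma$. The average of $f$ over $\ff'$ is $(2\alpha_{01}+(a-1)\alpha_{11})/(a+1)>0$.

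Project the uniform measure of $\ff'$ to $\ff$. The result is supported on the solutions whose $y$-part agrees nowhere with $\sigma$. There its density lies between $c$ and $C2^X$, where $X$ counts the agreements of $x$ with $\sigma$. As $X$ is binomial with bounded mean, $\E2^{8X}\le C$. By H\"older's inequality, the preimage of $\Gg$ has measure at most $C(2p)^{7/8}\le n^{-3/2}$ in $\ff'$.

Corollary~\ref{cell} gives a cell of $\ff'$ on which $f>0$ with probability $1-o(1)$. Its image is a set $U(\sigma)$ with $J$ the $y$-side and $\ell=0$. The projection of the uniform measure on this cell has density at least $c$ on $U(\sigma)$, so $\mu(U(\sigma)\setminus\Gg)=o(p)$. The $y$-arc of $S'$ is not in $\sigma$, so $S'\ne S$.

For QAP, take $R\ge\max\{4,12/\xi\}$. By \eqref{fq}, $\E_{\nu_k}f>0$ for some $k$. The density bounds give $\E[\one_{\Gg\cap\dd_k}f]\ge c\,\E[\one_{\dd_k}|f|]>0$. Corollary~\ref{cell} in setting (R) gives a cell $[S']$ meeting $\dd_k$ such that $\Gg$ contains a fraction $1-o(1)$ of $\dd_k\cap[S']$. Since $S$ consists of two loops, $S'\ne S$.

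Let $\ell$ be $k$ minus the number of loops in $S'$. Every member of $U(\sigma)\setminus\dd_k$ has more than $R$ points on short cycles. By contraction, the average number of such points over $[S']$ is at most $6$. Hence $\mu(U(\sigma)\setminus\dd_k)\le6p/R\le\xi p/2$, and the lemma follows.
\end{proof}

\begin{theorem}\label{small}
If the defect is at least $s^{-\lambda s}$, then $\gamma\ge1+\ee^{-\min\{\lambda,\rho\}}-o(1)$, uniformly in $\lambda\ge0$.
\end{theorem}

\begin{proof}
It suffices to consider a sequence of instances with $\gamma\le2$ along which $\gamma$, $\rho$ and $\lambda$ converge, the last possibly to infinity. We use $\rho$ and $\lambda$ also for the limits.

Since $\E[\one_\Gg f]=\|f\|/2>0$, Corollary~\ref{cell} gives a cell $[S]$ of which $\Gg$ contains a fraction $1-o(1)$. Fix $0<\xi<\ee^{-\rho}/2$, and apply Lemma~\ref{second} to every $\sigma\in[S]\setminus\Gg$. The number of agreements in the definition of $U(\sigma)$ is asymptotically Poisson. Its mean is at most $\rho$, and it equals $1$ for QAP. Thus $\mu(U(\sigma))\ge(\ee^{-\rho}-o(1))p$. Distinct cells overlap in measure $o(p)$, so
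\[\gamma\ge1+\ee^{-\rho}-\xi-o(1).\]
This settles the case $\lambda\ge\rho$.

Suppose that $\lambda<\rho$. Each cell $[S']$ that occurs has a fraction at least $\ee^{-\rho}/3$ in $\Gg$. As $\gamma\le2$, only boundedly many cells occur. So the same $S',J,\ell$ serve for all $\sigma$ in a set $D$ with $\mu(D)\ge s^{-(\lambda+o(1))s}$.

Start with $Z=\emptyset$. As long as some arc outside $Z$ belongs to a fraction at least $1/\ln n$ of $D\cap[Z]$, add it to $Z$. There are $O(n)$ steps, so at the end
\[
(\ee/s)^{|Z|}\ge\mu([Z])\ge\mu(D)(\ln n)^{-O(n)}\ge s^{-(\lambda+o(1))s}.
\]
Therefore $|Z|\le(\lambda+o(1))s$. Two independent uniform members of $D\cap[Z]$ share on average $O(n/\ln n)$ arcs outside $Z$. For any fixed $r$ we can thus choose $\sigma^1,\dots,\sigma^r\in D\cap[Z]$ whose pairwise intersections outside $Z$ have size $o(n)$.

Restrict these solutions and $Z$ to the side $J$. After passing to a subsequence, the numbers of items of $J$ and of $Z$, divided by the number of labels of $J$, converge to some $\theta\le\rho$ and $\zeta\le\lambda$. For uniform $\pi\in[S']$, count the arcs of $\pi\setminus S'$ in each of $Z,\sigma^1\setminus Z,\dots,\sigma^r\setminus Z$. With probability $1-o(1)$ no arc is counted twice. By the method of factorial moments, the counts converge to independent Poisson variables with means $\zeta,\theta-\zeta,\dots,\theta-\zeta$.

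Each of the last $r$ limiting variables equals $\ell$ with probability at least some $\beta>0$ independent of $r$ and $\xi$. Indeed, the probability is at least $\ee^{-\rho}$ if $\ell=0$. If $\ell=1$, then $\theta=\rho=1$ and it is at least $(1-\lambda)/\ee$. Whenever the first count is $0$ and another is $\ell$, we have $\pi\in\bigcup_iU(\sigma^i)$. Hence
\[
\gamma\ge1+\ee^{-\lambda}\bigl(1-(1-\beta)^r\bigr)-r\xi-o(1).
\]
Choose $r$ large and then $\xi$ small.
\end{proof}

\subsection{Large defect}

\begin{theorem}\label{large}
Consider instances of defect at least $\eta$.
\begin{itemize}
\item[(a)] If $\gamma=o(n)$, then $s\eta\le(1+o(1))\gamma$.
\item[(b)] If $\gamma=O(1)$, then there is an integer $K$ with $\gamma\ge K-o(1)$ and $s\eta\le K-1+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\dd=\ff$ and normalize $\|f\|=1$. The positive and negative parts of $f$ then both have mean $\frac12$. Apply Lemma~\ref{heavy} to $f$ with any $\delta$ such that $\delta n\to\infty$ and $\delta\gamma\to0$. Let $f'$ be the remainder, and let $k$ be the number of heavy cells with $\kappa_T>0$.

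There are $o(n)$ heavy cells. By Lemma~\ref{switch}(b), a fraction $1-o(1)$ of each heavy cell $[T]$ lies in no other heavy cell and has $f=(1+o(1))\kappa_T$. Also, $\E[\one_\Gg|f'|]\le C\sqrt{\delta\gamma}=o(1)$. With sums taken over heavy cells, it follows that
\[
k\le(1+o(1))\gamma,\qquad p\sum_{\kappa_T<0}|\kappa_T|\le\tfrac12+o(1),\qquad p\sum_{\kappa_T>0}\kappa_T\ge\tfrac12-o(1).
\]
Choose a heavy $S$ with the largest $\kappa_S$, so that $\kappa_S\ge(\frac12-o(1))/(kp)$. Put $W=\sum_{\kappa_T<0}|\kappa_T|\one_{[T]}$. Distinct cells satisfy $\mu([T]\mid[S])\le1/(s-2)$. Hence $\E[W\mid[S]]\le(1+o(1))k\kappa_S/s$.

On $[S]$ we have $f\ge\kappa_S-W+f'$. For fixed $\xi\in(0,1)$, Markov's inequality and Lemma~\ref{heavy} give
\[
\eta\le\frac{\E[W\mid[S]]}{(1-\xi)\kappa_S}+\frac{N_2(f',S)}{\xi^2\kappa_S^2}
\le\frac{(1+o(1))k}{(1-\xi)s}+\frac{C\delta k^2}{\xi^2n}.
\]
Since $\delta k\to0$ and $\xi$ is arbitrary,
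\begin{equation}\label{kbound}
s\eta\le(1+o(1))k.
\end{equation}
This proves (a).

For (b), take $\delta=1/\ln n$. Call a cell \emph{almost full} if all but a fraction $n^{-1/5}$ of it lies in $\Gg$. The $k$ positive heavy cells are almost full. If there is another almost full cell, then $K=k+1$ works by \eqref{kbound}. Suppose that there is none. We show that $K=k$ works.

Let $L$ be the set of arcs of heavy pairs, and let $\hh$ be the set of all pairs in $L$ that define cells. Then $|L|=O(\ln n)$ and $|\hh|=O(\ln^2n)$. The matrix $(\mu([T]\mid[S]))_{S,T\in\hh}$ differs from the identity by $O(1/n)$ in each entry, and $|\kappa_T|\le1/p$. Hence there are numbers $w_T=\kappa_T+O(n\ln^2n)$ such that
\[
g=f-\sum_{T\in\hh}w_T\one_{[T]}
\]
has average zero on every cell of $\hh$. Put $\theta=\|g\|=O(\ln^2n)$. We have $\theta>0$, since otherwise $\Gg$ would contain everything outside these cells. By both parts of Lemma~\ref{switch},
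\begin{equation}\label{resid}
N_1(g,T)\le Cn\theta\qquad\text{for all patterns }T\subseteq L\text{ with }|T|\le3.
\end{equation}

We draw two conclusions from the absence of a further almost full cell. First, $w_T\le\theta n^{3/2}$ for every $T\in\hh$ other than the $k$ positive heavy pairs. Otherwise \eqref{resid} would make $[T]$ almost full.

Second, $\E g<-\theta/2$. Otherwise the positive part of $g$ has mean at least $\theta/4$. By \eqref{resid}, the cells of $\hh$ contribute only $o(\theta)$ to it, and outside them $g=f$. So Corollary~\ref{cell} applies to $g$ and $A=\Gg\setminus\bigcup_{T\in\hh}[T]$. The resulting cell is not in $\hh$, because $g$ has positive average on it. On all but a fraction $O(n^{-1/4})$ of it we have $f=g>0$, a contradiction.

Thus $\sum_Tw_T>\theta/(2p)$. Now choose $S\in\hh$ with the largest $w_S$. It is heavy, with $\kappa_S\ge cn^2$. The two conclusions give
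\[
\sum_{w_T<0}|w_T|\le kw_S+|\hh|\theta n^{3/2}-\frac{\theta}{2p}<k\bigl(w_S-\theta n^{3/2}\bigr).
\]
Call an arc $v\in L\setminus S$ \emph{bad} if the negative coefficients $w_T$ with $T\subseteq S\cup\{v\}$ have total absolute value at least $w_S-\theta n^{3/2}$. No coefficient is counted for two arcs, so at most $k-1$ arcs are bad.

If $\pi\in[S]$ and $f(\pi)<0$, then one of the following events occurs. Probabilities refer to uniform $\pi\in[S]$.
\begin{itemize}
\item $\pi$ contains a bad arc. The probability is at most $(k-1)/(s-2)$.
\item $\pi$ contains two arcs of $L\setminus S$. The probability is $O(n^{-2}\ln^2n)$.
\item $\pi$ contains exactly one arc of $L\setminus S$, and $|g(\pi)|>\theta n^{3/2}$. By \eqref{resid}, the probability is $O(n^{-3/2}\ln n)$.
\item $\pi$ contains no arc of $L\setminus S$, and $f'(\pi)<-\kappa_S$. By Lemma~\ref{heavy}, the probability is $O(\delta/n)$.
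\end{itemize}
Adding these bounds gives $s\eta\le k-1+o(1)$.
\end{proof}

\subsection{The sharp bound}

\begin{theorem}\label{main}
Fix $0<\varepsilon<1$ and positive lower and upper bounds on $m/n$. There are $\eta_0>0$ and $n_0$ such that the following hold for BQAP1, BQAP2 and QAP whenever $n\ge n_0$ and $0<\eta\le\eta_0$, with $\Psi$ defined by \eqref{psi}.
\begin{itemize}
\item[(a)] Every instance of defect at least $\eta$ satisfies
$|\Gg|\ge(1-\varepsilon)\,\Psi((1-\varepsilon)\eta)\,p|\ff|$.
\item[(b)] Some instance of defect at least $\eta$ satisfies
$|\Gg|\le(1+\varepsilon)\,\Psi(\eta)\,p|\ff|$.
\item[(c)] Every instance satisfies $|\Gg|\ge p|\ff|$, with equality if and only if $\Gg$ is a cell.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (a) fails along a sequence with $n\to\infty$ and $\eta\to0$. Then $\gamma\le1+\lceil s\eta\rceil=o(n)$, and we may assume that $s\eta\to t\in[0,\infty]$. If $t=0$, Theorem~\ref{small} gives $\gamma\ge\Psi(\eta)-o(1)$. If $0<t<\infty$, Theorem~\ref{large}(b) gives
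\[\gamma\ge1+\lceil t\rceil-o(1)\ge\Psi((1-\varepsilon)\eta)-o(1).\]
If $t=\infty$, Theorem~\ref{large}(a) gives $\gamma\ge(1-o(1))\Psi(\eta)$. Since $\Psi$ is nondecreasing, each case is a contradiction.

For (c), an instance of defect zero has a cell inside $\Gg$, and an instance of positive defect has $\gamma>1$ by Theorem~\ref{small}.

For (b), let $\pi(i)$ denote the label of item $i$ on a side with $s$ labels and $\rho s$ items. Let $u$ be the indicator of a fixed arc on the other side, or of the arc $(n,n)$ for QAP. Both objective functions below are integer valued with average $p$, so $\Gg=\{f\ge1\}$.

If $\eta\ge s^{-\sqrt s}$, put $K=\lceil s\eta\rceil$ and
\[
f=u\cdot\bigl(\one_{\pi(1)\le K+1}-\one_{K+1<\pi(2)\le2K+1}\bigr).
\]
Then $\Gg$ lies in a union of $K+1$ cells and misses a fraction at least $K/s\ge\eta$ of each. It contains a fraction at most $(K+1)/(s-2)\le\frac12$ of any other cell. So the defect is at least $\eta$, and $\gamma\le K+1=(1+o(1))\Psi(\eta)$.

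If $\eta=s^{-\lambda s}<s^{-\sqrt s}$, put $r=\min\{\lfloor\lambda s\rfloor,\rho s-1\}$. Let $X$ count the items $i\le r$ with $\pi(i)=i$, and set
\[
f=u\cdot\bigl(r\one_{\pi(1)=1}+\one_{\pi(1)=2}-X\bigr).
\]
Now $\Gg$ consists of the solutions with $X<r$ in the cell $\{u=1,\ \pi(1)=1\}$ and those with $X=0$ in the cell $\{u=1,\ \pi(1)=2\}$. It misses a fraction at least $s^{-r}\ge\eta$ of the first cell, at least $1/s$ of the second, and $1-o(1)$ of any other. Finally, $\gamma\le1+\ee^{-r/s}+o(1)=\Psi(\eta)+o(1)$.
\end{proof}

The bipartite structure cannot simply be dropped from the statements about BQAP1 and BQAP2. Let $m=n\ge2$, and let $X$ count the items with label $1$ on both sides together. Let $[S]$ be a cell that prescribes the label $1$ twice. The function
\[(2n^2-2n+1)\one_{[S]}-(X-1)(X-2)\]
has degree two, but involves products of variables on the same side. Its average is $1/n^2$. It is nonpositive outside $[S]$ and at the solution with all labels $1$. The solutions no better than average therefore form a proper subset of a cell.

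\section{Consequences for the domination analysis of heuristics}

A solution $\sigma$ \emph{dominates} every solution of value at least $f(\sigma)$, including itself. The rounding procedures of~\cite{CP} find a solution of BQAP1 or BQAP2 with value at most $\Aa$ in $O(m^2n^2)$ time. For QAP, the method of conditional expectations does so in polynomial time~\cite{GY}. The following result applies to these and to all other heuristics with that guarantee.

\begin{corollary}
Let $n$ be large, let $m=\Theta(n)$, and let $\sigma$ be a solution of BQAP1, BQAP2 or QAP with $f(\sigma)\le\Aa$.
\begin{itemize}
\item[(a)] The solution $\sigma$ dominates at least $p|\ff|+1$ solutions, and this number is best possible.
\item[(b)] If every cell contains a solution better than average, then $\sigma$ dominates a fraction at least $(1+\ee^{-\rho}-o(1))p$ of $\ff$.
\item[(c)] If the defect is bounded away from zero, then $\sigma$ dominates a fraction $\Omega(1/n)$ of $\ff$.
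\end{itemize}
\end{corollary}

\begin{proof}
The solution $\sigma$ dominates $\Gg\cup\{\sigma\}$. Parts (b) and (c) therefore follow from Theorem~\ref{main}(a).

By Theorem~\ref{main}(c), the bound in (a) can fail only if $\Gg$ is a cell and $f(\sigma)=\Aa$. Formulas \eqref{fb} and \eqref{fq} express $\Aa$ as a proper convex combination of $f(\sigma)$ and values of $f$ outside this cell. All the latter are smaller than $\Aa$, which is impossible.

To attain the bound, choose a cell $[S]$ not containing $\sigma$, and let $f(\pi)=M\one_{[S]}(\pi)+|\pi\cap\sigma|$ with $M$ large. Then $f(\sigma)\le\Aa$, and $\sigma$ dominates exactly $[S]\cup\{\sigma\}$.
\end{proof}

\end{document}
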